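# A Short Proof of the Sun-Jafar-Type Trade-offs for Weak Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weak private information retrieval (WPIR), a client fetches one of $M\ge2$ files from $N$ servers and accepts some leakage of the file index in return for a higher rate. Anand, Seshadri, Krishnan and Kurri established six achievable rate-privacy trade-offs. They cover mutual information and maximal leakage in each of three setups: replicated storage without collusion, MDS-coded storage without collusion, and replicated storage with $T$ colluding servers. We derive all six from one fact: when a perfectly private scheme is time-shared with a direct download, each server or coalition sees the file index through an erasure channel. The argument needs no description of the queries, and applies to the original protocols. To make achievability independent of any earlier PIR theorem, we also obtain the three perfectly private schemes from a single cyclic construction. Its file size does not depend on $M$ in the collusion-free setups. Under collusion, it uses a field with at least $N$ elements and a file size exponential in $M$.

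## I. Introduction

A private information retrieval (PIR) scheme lets a client download one of $M$ files held by $N$ servers without revealing which one. Its rate is the file size divided by the expected download, and the best possible rate is the capacity. Sun and Jafar found the capacity for replicated storage, first without collusion [1] and then when any $T$ servers may pool their queries [2]. Banawan and Ulukus [3] found it for non-colluding servers that store the files under an $(N,K)$ MDS code. The three answers have the common form

$$
C=\frac1{1+\sigma},\qquad \sigma\triangleq r+r^2+\cdots+r^{M-1}, \tag{1}
$$

where $r$ is $1/N$, $T/N$ and $K/N$, respectively. The schemes in [1]–[3] use files whose size is exponential in $M$. Without collusion, this dependence was removed by Tian, Sun and Chen [4] for replicated storage, and in [5], [6] for coded storage.

Weak PIR (WPIR) schemes exceed the rate (1) by leaking some information about the index [7], [8]. Qian, Zhou, Tian and Liu [9] improved such schemes by mixing in a *clean download*, in which the client openly asks a random server for the file. Anand, Seshadri, Krishnan and Kurri [10] combined clean downloads with the schemes of [1]–[3]. Their main results [10, Theorems 1–6] are explicit trade-offs for the three setups under two leakage metrics. Their later work [11] studies when these trade-offs are optimal within that class of protocols.

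The proof in [10] analyzes protocols that run a PIR scheme on a random subset of the files. It uses the query structure of [1]–[3] to find the posterior of the index for each kind of query. It then computes both metrics for an arbitrary distribution of the subset size, and finally specializes that distribution. The collusion setup has its own calculation, and the changes for coded storage are outlined.

This note gives a shorter route, in two parts.

- Section III proves the six theorems together (Theorem 1 and Corollary 1). One erasure-channel lemma replaces the structural observation, two claims and six lemmas of [10]. Like [10], it starts from a capacity-achieving PIR scheme, but it uses only that scheme's correctness, privacy and rate.
- Section IV constructs such schemes from scratch, so that the achievability of the trade-offs rests on no cited result (Theorem 2). The $T$-collusion scheme is the coded-storage scheme, run once for every value of its random key and in a secret basis.

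Most ingredients are known. Time-sharing with a clean download comes from [9], [10]. For non-colluding replicated servers, its linear effect on mutual information appears in [9], [12], and [12] points out the role of a null query that leaks nothing. The leakage of an erasure channel is a standard calculation. The scheme of Section IV-A is a version of the zero-padding and cyclic-shift constructions of [4]–[6]. Section IV-B takes random invertible matrices from [2], and the row-by-row use of a length-$N$ code from Xu and Zhang [13]. D'Oliveira and El Rouayheb [14] give a different unified treatment of coding and collusion. We have not seen the passage from Section IV-A to Section IV-B elsewhere.

*Notation:* We write $[a:b]=\{a,\dots,b\}$ and $(x)_+=\max(x,0)$. Logarithms are binary, $\mathbb F$ is a finite field, and $\mathbb Z_N$ is the group of integers modulo $N$. The $m$-th unit vector of $\mathbb Z_N^M$ is $\mathbf e_m$.

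## II. System Model and Preliminaries

The servers are indexed by $\mathbb Z_N$. There are $M\ge2$ independent files $W_1,\dots,W_M$, each consisting of $L$ independent uniform symbols. We consider three setups, each with its own value of $r$, and define $\sigma$ by (1).

1. *Replicated, collusion-free* ($r=1/N$). Symbols lie in a finite abelian group, and every server stores every file.
2. *MDS-coded, collusion-free* ($r=K/N$, $1\le K\le N$). We are given columns $\mathbf g_0,\dots,\mathbf g_{N-1}\in\mathbb F^K$, any $K$ of which are linearly independent. A file is a list of rows $\mathbf w\in\mathbb F^K$, and server $l$ stores $\mathbf w\mathbf g_l$ for each row. Any $K$ of these symbols determine $\mathbf w$.
3. *Replicated, $T$-collusion* ($r=T/N$, $1\le T\le N$). Symbols lie in $\mathbb F$, and every server stores every file.

The desired index $\theta$ is uniform on $[1:M]$. The client sends each server a random query from a finite set, and the index and queries are jointly independent of the files. Each answer is a function of the server's query and storage. A scheme is *correct* if the client always recovers $W_\theta$. Its *rate* is $R=L/\mathbb E[D]$, where $D$ counts the downloaded symbols.

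An *observer* is a single server in setups 1 and 2, and a set of $T$ servers in setup 3. Its *view* $V$ is the tuple of queries that it receives. A scheme is *perfectly private* if every observer's view is independent of $\theta$. In that case the view, the observer's answers and the files are also jointly independent of $\theta$.

**Definition 1** ([7], [8], [10])**.** The metric $\rho^{\mathsf{MIL}}$ is the average of $I(\theta;V)$ over all observers. The metric $\rho^{\mathsf{MaxL}}$ is the maximum over all observers of

$$
\log\sum_v\max_{m\in[1:M]}\Pr(V=v\mid\theta=m). \tag{2}
$$

We call a correct, perfectly private scheme of rate $1/(1+\sigma)$ a *base scheme*.

## III. One WPIR Argument for the Three Setups

### A. WPIR scheme from a base scheme

Fix a setup, a base scheme $\mathcal P$ and a number $p\in[0,1]$. The protocol $\mathcal P_p$ uses new query symbols $\#_1,\dots,\#_M$ and a null query $\phi$.

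*1) Query generation:* The client tosses a coin, independently of $\theta$.

- *Case 1 (probability $p$):* It picks a uniformly random set $S$ of servers, of size $K$ for coded storage and of size one for replicated storage. The servers in $S$ get $\#_\theta$, and the rest get $\phi$.
- *Case 2 (probability $1-p$):* It runs $\mathcal P$.

*2) Server responses:* On $\#_m$, a server returns everything it stores of $W_m$. On $\phi$, it is silent. Other queries are answered as in $\mathcal P$.

### B. Correctness and rate

Case 1 downloads $L$ symbols, which determine $W_\theta$. Case 2 is correct and downloads $(1+\sigma)L$ symbols on average. Thus $\mathcal P_p$ is correct, with rate

$$
R=\bigl(1+(1-p)\sigma\bigr)^{-1}. \tag{3}
$$

### C. Privacy metrics

**Lemma 1.** *The protocol $\mathcal P_p$ has*

$$
\rho^{\mathsf{MIL}}=pr\log M,\qquad \rho^{\mathsf{MaxL}}=\log\bigl(1+pr(M-1)\bigr).
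$$

*Proof:* Fix an observer, and let $Z$ be the indicator that its view $V$ contains a $\#$ query. In each setup $S$ meets the observer with probability $r$. Hence $Z$ is independent of $\theta$, and $\Pr(Z=1)=pr$.

Given $Z=1$, the view determines $\theta$. Given $Z=0$, the view is either all null or a view under $\mathcal P$, with probabilities that do not depend on $\theta$. It is therefore independent of $\theta$. Since $Z$ is a function of $V$,

$$
I(\theta;V)=I(\theta;V\mid Z)=pr\log M.
$$

In the sum in (2), the views containing $\#_m$ occur only when $\theta=m$, and contribute $pr$ for each $m$. Every other view has the same probability under all indices, and these views together contribute $1-pr$. The sum is thus $Mpr+1-pr$. ∎

### D. Achievable rate-privacy trade-offs

**Theorem 1.** *Let $\mathcal P$ be any base scheme in any of the three setups, and let $\rho\ge0$.*

*(a) For some $p$, the protocol $\mathcal P_p$ achieves*

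$$
\rho^{\mathsf{MIL}}=\min(\rho,\ r\log M),\qquad
R=\left(1+\Bigl(1-\frac{\rho}{r\log M}\Bigr)_+\bigl(r+\cdots+r^{M-1}\bigr)\right)^{-1}.
$$

*(b) For some $p$, the protocol $\mathcal P_p$ achieves*

$$
\rho^{\mathsf{MaxL}}=\min\bigl(\rho,\ \log(1+r(M-1))\bigr),\qquad
R=\left(1+\Bigl(1-\frac{2^\rho-1}{r(M-1)}\Bigr)_+\bigl(r+\cdots+r^{M-1}\bigr)\right)^{-1}.
$$

*Proof:* In Lemma 1 and (3), take $p=\min\bigl(1,\frac{\rho}{r\log M}\bigr)$ for (a), and $p=\min\bigl(1,\frac{2^\rho-1}{r(M-1)}\bigr)$ for (b). ∎

**Corollary 1** ([10, Theorems 1–6])**.** *The protocols $\mathcal P_{\mathsf{WSJ}}$, $\mathcal P_{\mathsf{WBU}}$ and $\mathcal P_{T-\mathsf{WSJ}}$ of [10] achieve (a) and (b) with $r=1/N$, $K/N$ and $T/N$, respectively.*

*Proof:* These protocols are defined from the schemes of [1] (with $L=N^M$), [3] (with $L=KN^M$) and [2] (with $L=N^M$, over a sufficiently large field). Each of those schemes is correct, is perfectly private and has rate (1). The protocol draws the number $M'$ of undesired files to involve, from a distribution that the client chooses. The value $M'=0$ gives Case 1, and $M'=M-1$ runs the underlying scheme unchanged. With probabilities $p$ and $1-p$ on these two values, the protocol is exactly $\mathcal P_p$. ∎

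## IV. Base Schemes for MDS-Coded and $T$-Colluding Servers

The theorems of [10] are now proved. This section removes the need to cite [1]–[3] for the achievability of their trade-offs.

If $r=1$, then $1+\sigma=M$, and downloading every file is a base scheme. We therefore assume $r<1$.

### A. Collusion-free servers

Let $\Delta=[0:K-1]\subset\mathbb Z_N$. File $m$ consists of the rows $\mathbf w_{m,i}\in\mathbb F^K$ for $i\in\mathbb Z_N\setminus\Delta$, so $L=K(N-K)$. For $i\in\Delta$, put $\mathbf w_{m,i}=\mathbf 0$.

*Query generation:* The client draws a uniform *key* $\mathbf y\in\mathbb Z_N^M$ and sends $\mathbf x=\mathbf y+l\mathbf e_\theta$ to server $l$.

*Server responses:* For each $j\in\Delta$, server $l$ returns

$$
A_{l,j}=\sum_{m:\ x_m+j\notin\Delta}\mathbf w_{m,\,x_m+j}\,\mathbf g_l. \tag{4}
$$

An empty sum is not transmitted, since the client knows that it is zero.

**Lemma 2.** *This is a base scheme for MDS-coded storage. With $K=1$ and all $\mathbf g_l=1$, it is a base scheme for collusion-free replicated storage over any finite abelian group.*

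*Proof:* Given $\theta$, each query is uniform on $\mathbb Z_N^M$, so the scheme is perfectly private. For the same reason, each of the $NK$ sums is empty with probability $r^M$. The expected download is thus $NK(1-r^M)=(1+\sigma)L$.

For correctness, fix any key and write

$$
A_{l,j}=(\mathbf w_{\theta,\,y_\theta+l+j}+\mathbf v_j)\,\mathbf g_l,
\qquad
\mathbf v_j=\sum_{m\ne\theta}\mathbf w_{m,\,y_m+j}.
$$

For each $j$, exactly $K$ servers have $y_\theta+l+j\in\Delta$. Their answers equal $\mathbf v_j\mathbf g_l$, and so determine $\mathbf v_j$. After subtracting these terms, the client knows $\mathbf w_{\theta,i}\,\mathbf g_l$ for every row $i$ at the $K$ distinct servers $l=i-y_\theta-j$, $j\in\Delta$. This determines every row of $W_\theta$.

When $K=1$ and $\mathbf g_l=1$, only addition and subtraction of symbols are used. ∎

### B. $T$-colluding servers

A server that stores whole files can imitate a coded server, in any basis that the client chooses. We use this to run the scheme above, with $K=T$, once for every key.

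Let $|\mathbb F|\ge N$, and take $\mathbf g_l=(1,a_l,\dots,a_l^{T-1})^{\top}$ for distinct $a_l\in\mathbb F$. Any $T$ of these columns form a basis of $\mathbb F^T$. Put $\Delta=[0:T-1]$ and $L=T(N-T)N^M$.

Split the $L$ coordinates into groups of size $T$, labelled by the pairs $(\mathbf y,i)\in\mathbb Z_N^M\times(\mathbb Z_N\setminus\Delta)$. The $N-T$ groups with a given $\mathbf y$ form *block* $\mathbf y$. Let $\mathbf u(\mathbf y,i,l)\in\mathbb F^L$ be the column that equals $\mathbf g_l$ on group $(\mathbf y,i)$ and is zero elsewhere. Files are row vectors in $\mathbb F^L$.

*Query generation:* The client draws independent, uniformly random invertible $L\times L$ matrices $B_1,\dots,B_M$. For every $(m,\mathbf x,j)\in[1:M]\times\mathbb Z_N^M\times\Delta$ with $x_m+j\notin\Delta$, in a fixed order, it sends server $l$ the vector

$$
\mathbf b(m,\mathbf x,j,l)=B_m\,\mathbf u(\mathbf x-l\mathbf e_\theta,\ x_m+j,\ l). \tag{5}
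$$

*Server responses:* For each $(\mathbf x,j)$, server $l$ returns the following sum, unless it is empty:

$$
\sum_{m:\ x_m+j\notin\Delta}W_m\,\mathbf b(m,\mathbf x,j,l). \tag{6}
$$

**Lemma 3.** *This is a base scheme for replicated storage with $T$-collusion.*

*Proof:* Fix $\mathbf y$, and regard block $\mathbf y$ of $W_mB_m$ as a small file whose row $i$ is group $(\mathbf y,i)$. The answers (6) with $\mathbf x=\mathbf y+l\mathbf e_\theta$ are exactly the answers (4) for these $M$ small files under the key $\mathbf y$. By Lemma 2, the client recovers every block of $W_\theta B_\theta$, and hence $W_\theta$. Each answer belongs to one block and each key is used once, so the total download is $N^M(1+\sigma)T(N-T)=(1+\sigma)L$.

For privacy, fix a set $\mathcal T$ of $T$ servers and a file index $m$, and condition on $\theta$. The vectors $\mathbf u(\mathbf y,i,l)$ with $l\in\mathcal T$ form a basis of $\mathbb F^L$, because they give a basis on each group. None of them is used twice in (5) for this $m$, since $(\mathbf y,i,l)$ determines $\mathbf x=\mathbf y+l\mathbf e_\theta$ and $j=i-x_m$.

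For file $m$, the coalition therefore sees the image under $B_m$ of a linearly independent list. Invertible matrices act transitively on independent lists of a given length, so this image is uniform among all such lists. Its entries are labelled by $\{(\mathbf x,j,l):x_m+j\notin\Delta,\ l\in\mathcal T\}$, a set that does not involve $\theta$. As the matrices $B_m$ are independent, the distribution of the whole view does not depend on $\theta$. ∎

Theorem 1 and Lemmas 2 and 3 together give the following.

**Theorem 2.** *Let $M\ge2$ and $r<1$. For every $\rho\ge0$, the pairs (a) and (b) of Theorem 1 are achievable*

- *for collusion-free replicated storage, with $L=N-1$, over any finite abelian group;*
- *for collusion-free storage under any linear $(N,K)$ MDS code, with $L=K(N-K)$;*
- *for replicated storage with $T$-collusion, with $L=T(N-T)N^M$, over any finite field with at least $N$ elements.*

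**Remark 1.** It is noted in [10] that the formulas for coding and for collusion agree when $K$ is replaced by $T$. The proofs above show why. The colluding base scheme simulates the coded one, and a clean download reaches an observer with the same probability in both setups.

**Remark 2.** The construction closest to Lemma 3 is that of [13]. It solves for the number of sums of each type and arranges them by locator matrices, and thereby attains the smallest file size for linear capacity-achieving schemes. Using every key once makes both steps unnecessary, at the price of longer files.

## V. Conclusion

The six trade-offs of [10] follow from one erasure-channel calculation, and they hold with any capacity-achieving PIR scheme as the base. Suitable base schemes for all three setups come from the single answer rule (4). In the collusion-free setups, this also avoids the exponential file size that [10] lists as a limitation. For replicated storage, small files were already available from [9].

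Our results concern achievability only. We do not rederive the formulas of [10] for other distributions of $M'$, which its theorems do not need. Under collusion, the files in Theorem 2 are longer than those in [10] by a factor of $T(N-T)$, while Corollary 1 keeps the original size.
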